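# A SHORT PROOF OF STABILITY FOR BEHAVIORAL PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

Reichlin (2016) studied the maximization of rank-dependent utility and of expected nonconcave utility of nonnegative wealth along a sequence of complete markets whose pricing densities converge weakly to that of an atomless market. His stability theorem assumes negative-moment and growth conditions, together with a continuously distributed limit density (rank-dependent case) or vanishing atoms (expected utility case). We prove it under the same assumptions by one short argument that covers both cases and uses neither concavification nor duality theory. The values converge for every distortion. For every right-continuous distortion, maximizers converge weakly along a subsequence to a maximizer of the limit problem. The original statement omits right-continuity. We show by an example that its assertion on maximizers is then false, and we identify what the limits maximize in general.

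KEY WORDS: portfolio selection, nonconcave utility, probability distortion, stability, stochastic dominance, rearrangement.

## 1. INTRODUCTION

An investor in a complete market chooses a payoff among those she can afford. If her preferences involve a nonconcave utility or distorted probabilities, the usual convex methods do not directly tell us whether this choice is robust to a small change of the market. Reichlin (2016, Theorem 2.9) settled this question for a sequence of markets with weakly convergent pricing densities. His result covers, for instance, the binomial approximation of the Black–Scholes model. The purpose of this paper is to give a short, self-contained proof of it.

The original proof has two branches. For rank-dependent utility, payoffs are approximated by functions of the pricing density, which relies on the limit density having a continuous distribution. For expected nonconcave utility, the proof passes to the concave envelope, establishes nonsmooth duality and the convergence of dual minimizers through several uniform integrability lemmas, and then closes the concavification gap on a grid of initial capitals. It also draws on Reichlin (2013). We know of no other proof of the theorem. The later stability results of Bayraktar, Dolinsky, and Guo (2020) and Kreps and Schachermayer (2020) allow incomplete markets, but concern concave utility without distortion.

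We replace both branches by one observation. *In a market whose atoms have probability at most $\delta$, any tail function can be matched from above, with error at most $\delta$, by a payoff that is ordered oppositely to the pricing density.* Such a payoff dominates its target stochastically, so the shape of the utility is irrelevant. Its price is an explicit integral of two distribution functions, so Fatou's lemma controls it. Both cases of the theorem imply that the atoms vanish, and the two cases therefore merge.

Most ingredients have a history. Pricing a distribution by an oppositely ordered payoff goes back to Dybvig (1988), and it underlies the quantile method of Jin and Zhou (2008), Carlier and Dana (2011), and He and Zhou (2011). Our tie-breaking device is a variant of the distributional transform (Rüschendorf 2009) and is very close to the construction in Xu (2014, Theorem 5) for atomless spaces. Xu's appendix also contains the classical double-integral proof of the Hardy–Littlewood inequality that we use. Our upper bound follows the tightness and Fatou arguments of Rásonyi and Rodrigues (2013) and Reichlin (2016, Section 4), and the former also compare tails by Hölder's inequality. Truncation is a standard first step for the lower bound, used by Reichlin and by Kreps and Schachermayer. What we add is the one-sided rearrangement on spaces with atoms, its use in place of duality, and the treatment of discontinuous distortions.

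One point of the printed theorem cannot be kept. It allows arbitrary strictly increasing distortions, and its assertion on maximizers can fail if the distortion is not right-continuous. We prove the assertion on values without any continuity, prove the assertion on maximizers under right-continuity, and give the correct substitute in the remaining case.

Section 2 contains the setting, the theorem, and the counterexample. Section 3 contains the proof. An elementary growth estimate is given in the Appendix.

## 2. PROBLEM FORMULATION AND MAIN RESULTS

We write $\Rightarrow$ for convergence in distribution. A *tail function* is a nonincreasing right-continuous function $T:[0,\infty)\to[0,1]$. For a nonnegative random variable $f$ under a probability $P$, we set $T_f(c):=P[f>c]$.

### 2.1. Sequence of Models and Optimization Problems

For each $n\in\mathbb N_0$, let $(\Omega^n,\mathcal F^n,P^n)$ be a probability space and $Q^n$ an equivalent probability with density $\varphi^n>0$. Let $F_n$ be the distribution function of $\varphi^n$ under $P^n$. Throughout, the space with index $0$ is atomless and $\varphi^n\Rightarrow\varphi^0$. We denote by $\delta_n$ the largest $P^n$-probability of an atom, with $\delta_n=0$ if there is none. In particular, $\delta_0=0$.

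The *utility* $U:(0,\infty)\to\mathbb R$ is continuous and strictly increasing with $U(z)/z\to0$ as $z\to\infty$. It is normalized so that $U(\infty)>0$, and $U(0):=U(0+)$ may be $-\infty$. We set
$$
J(y):=\sup_{z>0}\{U(z)-zy\},\qquad \mathrm{AE}_0(J):=\limsup_{y\downarrow0}\sup_{q\in\partial J(y)}\frac{|q|y}{J(y)}.
$$
A *distortion* is a strictly increasing function $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. The following hypotheses are those of Reichlin (2016).

**ASSUMPTION 2.1.** For each $\xi<0$, the random variables $(\varphi^n)^\xi$, $n\in\mathbb N$, are uniformly integrable.

**ASSUMPTION 2.2.** The preference functionals $V_n$ are of one of two types.

*RDEU:* $V_n(f)=\int_0^\infty w(P^n[U(f)>y])\,dy$. Here $U(0)\ge0$, the function $F_0$ is continuous, and there are $k_1,k_2,k_3>0$ with
$$
U(z)\le k_1z^\gamma+k_2,\qquad w(p)\le k_3p^\alpha,\qquad 0<\gamma<\alpha\le1. \tag{2.1}
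$$

*ENCU:* $V_n(f)=E_n[U(f)]$, read as $-\infty$ if $U(f)^-$ is not integrable. Here $\mathrm{AE}_0(J)<\infty$, and the largest $Q^n$-probability of an atom tends to $0$. In this case we put $w(p):=p$.

For a fixed capital $x>0$, the budget set and the value are
$$
C^n(x):=\{f\in L^0_+(\Omega^n,\mathcal F^n,P^n)\mid E_{Q^n}[f]\le x\},\qquad v^n(x):=\sup_{f\in C^n(x)}V_n(f).
$$
A *maximizer* for $v^n(x)$ is an element of $C^n(x)$ that attains the supremum.

Let $\bar w(p):=w(p+)$ for $p<1$ and $\bar w(1):=1$. Replacing $w$ by $\bar w$ defines $\bar V_n$ and $\bar v^n(x)$. If $w$ is right-continuous, and in particular for ENCU, the bars have no effect.

### 2.2. Main Results

**THEOREM 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $x>0$.*

i) *We have $\lim_{n\to\infty}v^n(x)=v^0(x)\in\mathbb R$.*

ii) *If $w$ is right-continuous, every sequence of maximizers $f^n$ for $v^n(x)$ has a subsequence that converges in distribution to a maximizer for $v^0(x)$.*

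iii) *For arbitrary $w$, we have $v^0(x)=\bar v^0(x)$, and every sequence of maximizers $f^n$ for $v^n(x)$ has a subsequence that converges in distribution to a maximizer for $\bar v^0(x)$.*

Parts i) and ii) are Theorem 2.9 of Reichlin (2016), except that ii) is stated there for every $w$.

### 2.3. The Need for Right-Continuity

The proof of Proposition 4.4 in Reichlin (2016) passes to the limit inside $w$ on the grounds that $w$ is continuous almost everywhere. This step can fail when a tail function stays at a jump point of $w$ on a whole interval. It is harmless for the continuous distortions used in practice, but in general the conclusion itself is false. The following example is not used in the proof of Theorem 2.3.

**EXAMPLE 2.4.** Take $\Omega^0=(0,1)$ with Lebesgue measure, and let
$$
\varphi^0(s)=\tfrac12+s,\qquad U(z)=\sqrt z,\qquad w(p)=\tfrac12\big(p+1_{\{p>1/2\}}\big).
$$
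For the $n$th model, use the $\sigma$-field generated by $n$ intervals of equal length, and let $\varphi^n$ be the conditional expectation of $\varphi^0$. Assumption 2.1 and the RDEU assumptions hold, with $\gamma=1/2$ and $\alpha=1$. Each $v^n(x)$ with $n\ge1$ has a maximizer, because $C^n(x)$ is a compact subset of $\mathbb R^n$ and $|V_n(f)-V_n(g)|\le\max|\sqrt f-\sqrt g|$. We show that $v^0(x)$ has none for $x=6+\ln(3/2)$.

For nonincreasing $g\ge0$ on $(0,1)$, the definitions give
$$
2V_0(g)=\int_0^1\sqrt g\,ds+\sqrt{g(\tfrac12+)},\qquad 2\bar V_0(g)=\int_0^1\sqrt g\,ds+\sqrt{g(\tfrac12-)}.
$$
Let $h:=4$ on $(0,\frac12]$ and $h:=1/\varphi^0$ on $(\frac12,1)$. Then $\int_0^1\varphi^0h^2\,ds=x$, $2\bar V_0(h^2)=x$, and $2V_0(h^2)=x-3$. Hence $v^0(x)=\bar v^0(x)\ge x/2$ by Theorem 2.3 iii).

Now let $f\in C^0(x)$. Its nonincreasing rearrangement $g$ lies in $C^0(x)$ by Lemma 3.2 a) below. Since $4\varphi^0-1$ is a probability density on $(0,\frac12)$, the Cauchy–Schwarz inequality yields
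$$
2V_0(f)=2V_0(g)\le\int_0^1\sqrt g\,ds+\int_0^{1/2}(4\varphi^0-1)\sqrt g\,ds=\int_0^1\varphi^0h\sqrt g\,ds\le x.
$$
Equality in the last step forces $g=h^2$ a.e., and then $2V_0(g)=x-3$. Thus $V_0(f)<x/2\le v^0(x)$ for every $f\in C^0(x)$.

## 3. STABILITY OF THE DEMAND PROBLEM

We first express values and prices through tail functions. We then prove one inequality in each direction. Assumptions 2.1 and 2.2 are in force throughout.

### 3.1. A Common Form for RDEU and ENCU

**LEMMA 3.1.** *In both cases, the following hold.*

a) *For each $\theta\in(0,1)$, there is $\kappa<\infty$ with $P^n[A]\le\kappa\,Q^n[A]^\theta$ for all $n\in\mathbb N_0$ and $A\in\mathcal F^n$.*

b) *We have $\delta_n\to0$.*

c) *The growth condition (2.1) is satisfied.*

*Proof.* a) With $r=\theta/(1-\theta)$, Hölder's inequality gives
$$
P^n[A]=E_n\big[(\varphi^n1_A)^\theta(\varphi^n)^{-\theta}\big]\le Q^n[A]^\theta\,E_n[(\varphi^n)^{-r}]^{1-\theta}.
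$$
The moments on the right are bounded over $n\in\mathbb N$ by Assumption 2.1. The bound extends to $n=0$ by Fatou's lemma for convergence in distribution.

b) For ENCU, use a) and the fact that $P^n$ and $Q^n$ have the same atoms. For RDEU, $\varphi^n$ is a.s. constant on each atom, so $\delta_n$ is at most the largest jump of $F_n$. As $F_0$ is continuous, that jump is at most $2\sup|F_n-F_0|$. This tends to $0$, since weak convergence to a continuous distribution function is uniform (Pólya's theorem).

c) For RDEU this is assumed. For ENCU, take $\alpha=k_3=1$ and use Lemma A.1. □

In both cases, $V_n(f)=\int_{\mathbb R}\big(w(P^n[U(f)>y])-1_{\{y<0\}}\big)\,dy$. Move the threshold in the indicator from $0$ to $U(1)$, which adds the constant $U(1)$. The integrand then vanishes outside $[U(0),U(\infty)]$, and substituting $y=U(c)$ gives
$$
V_n(f)=U(1)+\int_{(0,\infty)}\big(w(T_f(c))-1_{\{c<1\}}\big)\,dU(c). \tag{3.1}
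$$
The same formula holds for $\bar V_n$ with $\bar w$. The measure $dU$ is finite on compact subsets of $(0,\infty)$ and does not charge countable sets.

Fix $\theta\in(\gamma/\alpha,1)$. For $f\in C^n(x)$, Lemma 3.1 a) and Markov's inequality under $Q^n$ give
$$
T_f(c)\le\kappa\,(x/c)^\theta. \tag{3.2}
$$
Since also $\bar w(p)\le k_3p^\alpha$, the integrand in (3.1), with $w$ or with $\bar w$, is bounded above by
$$
D(c):=k_3\kappa^\alpha(x/c)^{\alpha\theta}\,1_{\{c\ge1\}}.
$$
This function is $dU$-integrable. Indeed, for $\beta=\alpha\theta>\gamma$, Tonelli's theorem and (2.1) give
$$
\int_1^\infty c^{-\beta}\,dU(c)=\int_1^\infty\beta s^{-\beta-1}\big(U(s)-U(1)\big)\,ds<\infty.
$$
In particular, $U(x)\le v^n(x)\le\bar v^n(x)\le U(1)+\int D\,dU<\infty$ for all $n\in\mathbb N_0$.

### 3.2. Cheapest Payoffs

For a tail function $T$, define
$$
\Pi_n(T):=\int_0^\infty\!\!\int_0^\infty\big(T(c)-F_n(\lambda)\big)^+\,d\lambda\,dc.
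$$
Call $f$ *antitone* in the $n$th model if $\varphi^n(\omega)<\varphi^n(\omega')$ implies $f(\omega)\ge f(\omega')$. The next lemma is the only place where the structure of the probability spaces enters. Its second part ranks the states by the pricing density, breaks ties as finely as the atoms allow, and pays most in the lowest ranks.

**LEMMA 3.2.** *Let $n\in\mathbb N_0$.*

a) *Every measurable $f:\Omega^n\to[0,\infty]$ satisfies $E_{Q^n}[f]\ge\Pi_n(T_f)$, with equality if $f$ is antitone.*

b) *For every tail function $T$, there is a measurable antitone $f:\Omega^n\to[0,\infty]$ such that $T\le T_f\le T+\delta_n$, and $T_f(c)=0$ whenever $T(c)=0$.*

*Proof.* We drop the index $n$.

a) By Tonelli's theorem,
$$
E[\varphi f]=\int_0^\infty\!\!\int_0^\infty P\big[\{f>c\}\setminus\{\varphi\le\lambda\}\big]\,d\lambda\,dc.
$$
Now $P[A\setminus B]\ge(P[A]-P[B])^+$, with equality if one of the two sets contains the other. For antitone $f$, the sets $A=\{f>c\}$ and $B=\{\varphi\le\lambda\}$ have this property. Indeed, if $\omega'\in A\setminus B$, then each $\omega\in B$ satisfies $f(\omega)\ge f(\omega')>c$.

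b) Split $\Omega$ into at most countably many atoms $A_1,A_2,\dots$ and an atomless remainder. Put $K:=1/j$ on $A_j$. On the remainder, let $K$ be $[0,1]$-valued without point masses; this is possible because every atomless probability space carries a uniform random variable (Föllmer and Schied 2011, Proposition A.27). Then $P[K=k]\le\delta$ for all $k$. Define
$$
\psi:=\varphi+(1-K)F(\varphi-)+KF(\varphi).
$$
Since $F(a)\le F(a'-)$ for $a<a'$, we see that $\varphi(\omega)<\varphi(\omega')$ implies $\psi(\omega)<\psi(\omega')$. So each level set of $\psi$ lies in a single set $\{\varphi=a\}$. If $F$ is continuous at $a$, this set is null. Otherwise $K$ is constant on the level set of $\psi$. In either case the level set has probability at most $\delta$, so the distribution function $G$ of $\psi$ has jumps of size at most $\delta$.

Set $Z:=G(\psi-)$. If $q$ is a quantile function of $G$ and $u$ is uniform on $(0,1)$, then $Z$ has the law of $G(q(u)-)$. From $G(q(u)-)\le u\le G(q(u))$, this variable lies in $[u-\delta,u]$. Therefore
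$$
t\le P[Z<t]\le t+\delta\qquad\text{for }t\in[0,1].
$$
Finally, let $f:=\inf\{c\ge0\mid T(c)\le Z\}$, with $\inf\emptyset=\infty$. This is a nonincreasing function of $\psi$, hence antitone. Right-continuity of $T$ gives $\{f>c\}=\{Z<T(c)\}$. The bounds on $T_f$ follow, and this set is empty if $T(c)=0$. □

### 3.3. Upper Semicontinuity of $v^n(x)$

**PROPOSITION 3.3.** *Let $f^n\in C^n(x)$ for $n\in\mathbb N$. Every subsequence has a further subsequence along which $f^n\Rightarrow\bar f$ for some $\bar f\in C^0(x)$ and*
$$
\limsup_n V_n(f^n)\le\bar V_0(\bar f).
$$

*Proof.* Write $T_n:=T_{f^n}$. By (3.2), the laws of the $f^n$ are tight. By Helly's theorem, they converge along a further subsequence to a probability law on $[0,\infty)$. Let $T$ be its tail function. Then $T_n\to T$ and $F_n\to F_0$ outside countable sets, so Fatou's lemma and Lemma 3.2 a) give
$$
\Pi_0(T)\le\liminf_n\Pi_n(T_n)\le x.
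$$
Since $\delta_0=0$, Lemma 3.2 provides $\bar f$ on $\Omega^0$ with tail function exactly $T$ and price $\Pi_0(T)$. Thus $\bar f\in C^0(x)$ and $f^n\Rightarrow\bar f$.

Monotonicity of $w$ gives $\limsup_n w(T_n(c))\le\bar w(T(c))$ wherever $T_n(c)\to T(c)$, hence $dU$-a.e. The claim follows from (3.1) and the reverse Fatou lemma with the majorant $D$. □

### 3.4. Lower Semicontinuity of $v^n(x)$

To transfer a payoff from the limit model, we cap it below its essential supremum. This makes it bounded and strictly cheaper. The money saved pays for the rounding error in Lemma 3.2 b).

**PROPOSITION 3.4.** *We have $\liminf_n v^n(x)\ge\bar v^0(x)$.*

*Proof.* Fix $f\in C^0(x)$. We must show that $\liminf_n v^n(x)\ge\bar V_0(f)$. If $f=0$ a.s., this follows from $v^n(x)\ge U(x)>U(0)=\bar V_0(f)$. Otherwise, let $m:=\operatorname{ess\,sup}f\in(0,\infty]$ and fix $M\in(0,m)$. Write $T:=T_f$. The tail function of $f\wedge M$ is $S:=T1_{[0,M)}$, and
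$$
\Pi_0(S)\le E_{Q^0}[f\wedge M]<E_{Q^0}[f]\le x.
$$
Apply Lemma 3.2 b) in the $n$th model to the tail function $\min\{T+\frac1n,1\}1_{[0,M)}$. We obtain an antitone $f^n$ whose tail function $R_n$ vanishes on $[M,\infty)$ and satisfies
$$
\min\{T+\tfrac1n,1\}\le R_n\le T+\tfrac1n+\delta_n\qquad\text{on }[0,M). \tag{3.3}
$$

1) *The value.* On $[0,M)$, we have $R_n>S$ or $R_n=S=1$. On $[M,\infty)$, both functions vanish, and $\bar w(0)=0$ by (2.1). Hence $w(R_n)\ge\bar w(S)$ everywhere, and (3.1) gives $V_n(f^n)\ge\bar V_0(f\wedge M)$.

2) *The price.* By Lemma 3.2 a), $E_{Q^n}[f^n]=\Pi_n(R_n)$. Because $\int_0^\infty(1-F_n(\lambda))\,d\lambda=E_n[\varphi^n]=1$, we have
$$
M-\Pi_n(R_n)=\int_0^M\!\!\int_0^\infty\big(1-\max\{R_n(c),F_n(\lambda)\}\big)\,d\lambda\,dc.
$$
The same identity holds for $M-\Pi_0(S)$, with $S$ and $F_0$ in the integrand. The integrands are nonnegative, $F_n\to F_0$ a.e., and $R_n\to S$ by (3.3) and $\delta_n\to0$. Fatou's lemma therefore yields $\limsup_n\Pi_n(R_n)\le\Pi_0(S)<x$. So $f^n\in C^n(x)$ for large $n$.

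3) *Removing the cap.* By 1), 2), and (3.1),
$$
\liminf_n v^n(x)\ge\bar V_0(f\wedge M)=\bar V_0(f)-\int_{[M,m)}\bar w(T(c))\,dU(c).
$$
The last integral is finite, since $\bar w(T)\le D$ on $[1,\infty)$. It thus tends to $0$ as $M\uparrow m$. □

### 3.5. Combining the Two Bounds

*Proof of Theorem 2.3.* Choose $f^n\in C^n(x)$ with $V_n(f^n)\ge v^n(x)-1/n$. Applying Proposition 3.3 to a subsequence that realizes $\limsup_n v^n(x)$ gives $\limsup_n v^n(x)\le\bar v^0(x)$. With Proposition 3.4, we get $v^n(x)\to\bar v^0(x)$.

The only properties of the approximating models used in the proof of Proposition 3.4 are $\varphi^n\Rightarrow\varphi^0$ and $\delta_n\to0$. We may therefore apply it with every model equal to the limit model. This gives $v^0(x)\ge\bar v^0(x)$. The reverse inequality holds since $w\le\bar w$. This proves i) and the first claim of iii).

If the $f^n$ are maximizers, the limit $\bar f\in C^0(x)$ from Proposition 3.3 satisfies $\bar V_0(\bar f)\ge\lim_n v^n(x)=\bar v^0(x)$. This completes iii), and ii) is the special case $\bar w=w$. □

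**REMARK 3.5.** Besides the standing conventions of Section 2.1, the proof uses only three facts: $\delta_n\to0$, the growth condition (2.1), and $\sup_nE_n[(\varphi^n)^{-r}]<\infty$ for a single $r>\gamma/(\alpha-\gamma)$, with $\theta=r/(1+r)$. Under these three conditions, Theorem 2.3 holds for the functional (3.1). In particular, for RDEU the continuity of $F_0$ can be replaced by vanishing atoms.

## 4. CONCLUSION

Under the hypotheses of Reichlin (2016), stability follows from a uniform tail estimate, a rearrangement that is accurate up to the largest atom, and Fatou's lemma. Rank-dependent utility and expected nonconcave utility need no separate treatment. Jumps of the distortion do not affect the convergence of the values. Limits of maximizers are optimal for the right-continuous version of the distortion, and they need not be optimal for the distortion itself.

## APPENDIX

The following consequence of the asymptotic elasticity condition is well known; compare Kramkov and Schachermayer (1999, Section 6) and Reichlin (2016, Lemma A.3). We give a direct proof.

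**LEMMA A.1.** *If $\mathrm{AE}_0(J)<\infty$, then $U(z)\le k_1z^\gamma+k_2$ for some $k_1,k_2>0$ and $\gamma\in(0,1)$.*

*Proof.* The function $J$ is finite and convex on $(0,\infty)$, hence locally absolutely continuous. It is positive near $0$ because $U(\infty)>0$. So there are $b,y_0>0$ with $-yJ'(y)\le bJ(y)$ for a.e. $y\in(0,y_0]$. Thus $y^bJ(y)$ is nondecreasing there, and $J(y)\le By^{-b}$ on $(0,y_0]$ with $B:=y_0^bJ(y_0)$. For large $z$, take $y=z^{-1/(1+b)}$ to obtain
$$
U(z)\le J(y)+zy\le(B+1)\,z^{b/(1+b)}.
$$
For the remaining $z$, the increasing function $U$ is bounded above. □
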